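# The Number of Triplet Comparisons That Determine an Ordinal Embedding

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to a power of $\log\log n$, how many comparisons of the form "is item $i$ closer to $j$ or to $k$?" are needed to deduce all such comparisons among $n$ random points in $\mathbb R^d$, for fixed $d\ge2$. The answer is $n(\log n)^{(3d-1)/2}$. Fewer comparisons do not suffice even when they are chosen with knowledge of the points, and an adaptive algorithm attains the bound. This disproves the conjecture of Jamieson and Nowak that $O(dn\log n)$ queries determine an embedding. We also show that the disagreement-based algorithm CAL, run in random order, is suboptimal by one factor of $\log n$.

## 1. Introduction

Ordinal embedding is the task of placing $n$ items in $\mathbb R^d$ from the answers to *triplet* questions: is item $i$ closer to item $j$ or to item $k$? There are about $n^3/2$ triplets but only $dn$ coordinates, so most answers are logical consequences of others. A basic question is how many must be obtained before the rest can be deduced.

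Jamieson and Nowak (2011) posed this question. They proved by counting that $\Omega(dn\log n)$ queries are necessary, and conjectured that this many adaptive queries suffice. They proposed asking a triplet only when the earlier answers leave it ambiguous, which is the CAL rule of Cohn, Atlas, and Ladner (1994). Ellenberg and Jain (2019) list the question as the first of two basic problems on ordinal embedding, and describe it as a non-metric form of rigidity.

Sorting the items by distance from each item takes $O(n^2\log n)$ queries (e.g., Kumar and Dasgupta, 2024), and we know of no published subquadratic bound. Most existing theory concerns approximate recovery. It includes consistency theorems (Kleindessner and von Luxburg, 2014; Arias-Castro, 2017), an error rate of about $n^{-1/(2d)}$ from all triplets (Arias-Castro, 2017), and prediction bounds for noisy triplets (Jain, Jamieson, and Nowak, 2016).

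In this article we answer the question for random points. Let
$$\gamma=\frac{3d-1}{2}.$$
With high probability, every set of answers that determines the rest has size $\Omega(n(\log n)^{\gamma})$ (Corollary 4). Since $\gamma\ge5/2$, the conjecture fails even for uniform points in a square. An adaptive algorithm finds such a set with $n(\log n)^{\gamma}(\log\log n)^9$ queries (Theorem 13), while CAL in random order uses $n(\log n)^{\gamma+1+o(1)}$ (Theorem 12).

The exponent has a simple interpretation. Moving one point by $a/n^2$ breaks some nearly tied comparisons. These can be repaired by moving other points by smaller amounts, which breaks further comparisons, and so on. Under the best repair rule, a point causes about $a\varepsilon^\gamma$ repairs whose size is within a factor $1-\varepsilon$ of its own. The cascade therefore involves about $\exp(a^{1/\gamma})$ points, and it dies out before exhausting the sample when $a$ is below $(\log n)^\gamma$. The lower bound constructs this cascade, and the upper bound shows that every consistent embedding must contain one.

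Our results concern deduction, so they do not bound the cost of guessing the answers with a small probability of error. We do not treat $d=1$ or running time.

## 2. Preliminary Definitions

Fix $d\ge2$. Let $x_1,\dots,x_n$ be independent draws from a distribution $\mu$ on $\mathbb R^d$ with bounded support. We assume $\mu$ has a bounded density that is bounded away from zero on some ball. Write $B(\rho)$ for the open ball of radius $\rho$ about the origin. After a similarity transformation, we may take the ball in the assumption to be $B(1)$.

Constants $c,C>0$ depend only on $d$ and $\mu$, and may change between occurrences. We assume $n$ is large, and *with high probability* means with probability tending to one.

A *triplet* $e=(i;j,k)$ consists of an *anchor* item $i$ and an unordered pair of two other items. Let $\mathcal T$ be the set of all triplets. A *configuration* is a $y\in(\mathbb R^d)^n$ with $|y_i-y_j|\ne|y_i-y_k|$ for every triplet. Its *answer* to the triplet records which distance is smaller. The *error* of item $i$ in $y$ is $|y_i-x_i|$.

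For $E\subseteq\mathcal T$, the *version space* $\mathrm{VS}(E)$ is the set of configurations that agree with $x$ on $E$. It is closed under similarities. The *disagreement region* $\mathrm{DIS}(E)$ is the set of triplets on which two members of $\mathrm{VS}(E)$ differ.

**Definition 1 (Certificate Size).** A set $E$ is a *certificate* if $\mathrm{DIS}(E)=\emptyset$. We denote the smallest size of a certificate by $\hat n$.

This is the size of a minimum teaching set (Goldman and Kearns, 1995), and it is the version space compression set size of El-Yaniv and Wiener (2010) and Wiener, Hanneke, and El-Yaniv (2015). Call an algorithm *exact* if it stops only when its queries form a certificate. Every exact algorithm makes at least $\hat n$ queries.

The *margin* of $e=(i;j,k)$ is $m_e=\big||x_i-x_j|-|x_i-x_k|\big|$. If $m_e>4r$, moving each point by at most $r$ does not change the answer. The event $m_e\le s$ confines a non-anchor point to a spherical shell, and the anchor to a slab. Hence
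$$\mathbb P(m_e\le s\mid\text{any one point of }e)\le Cs,\qquad \mathbb P(m_e\le s\mid\text{any two points of }e)\le Cs/L,\tag{1}$$
where $L$ is the distance between the two given points. Also $\mathbb P(m_e\le s)\ge cs$ for $s\le1$.

Give each triplet an independent *time*, uniform on $[0,1]$. Let $E_p$ be the set of triplets with time at most $p$, and write $\Delta=pn^2$.

**Lemma 2.** Let $s\ge1/\Delta$, and let $\deg_i$ count the triplets of $E_p$ that contain $i$ and have margin at most $s$. Then $\mathbb E\deg_i^2\le C(s\Delta)^2$.

Suppose further that $F$ is a function of $(x,E_p)$ with two properties. Replacing $x_i$ changes $F$ by at most $K(1+\deg_i+\deg_i')$, where $\deg_i'$ is the new count. Adding or removing a triplet $e$ changes $F$ by at most $K\mathbf 1[m_e\le s]$. Then $\operatorname{Var}F\le CK^2n(s\Delta)^2$.

**Proof.** Expand $\deg_i^2$ over pairs of triplets and use (1). Pairs sharing only $i$ contribute at most $C(s\Delta)^2$, and pairs on the same three items at most $Cs\Delta$. Pairs sharing exactly two items contribute at most
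$$Cn^3p^2\,\mathbb E\min\{1,s/|x_1-x_2|\}^2\le C(s\Delta)^2\log(2+1/s)/n.$$
The variance bound now follows from the Efron–Stein inequality, applied to the points and the indicators $\mathbf 1[e\in E_p]$. ∎

## 3. Bounding $\hat n$ from Below

We show that most triplets with small margin can be reversed without changing any other answer.

**Theorem 3.** There is a constant $c>0$ such that the following holds for $R=c(\log n)^\gamma$ and every $p\in[n^{-1/100},1]$. With probability at least $1-n^{-1/20}$, all but $n^{0.9}$ of the triplets $e\in\mathcal T$ with $m_e\le R/\Delta$ satisfy $e\in\mathrm{DIS}(E_p\setminus\{e\})$.

**Corollary 4.** With high probability, $\hat n\ge c\,n(\log n)^\gamma$.

**Proof.** A triplet $e\in\mathrm{DIS}(\mathcal T\setminus\{e\})$ belongs to every certificate. This is the leave-one-out bound used by Wiener, Hanneke, and El-Yaniv (2015). The number of triplets with margin at most $R/n^2$ has mean at least $cnR$, and variance at most $CnR^2$ by Lemma 2. Apply Chebyshev's inequality and Theorem 3 with $p=1$. ∎

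For the rest of this section, rescale so that $\mu$ is supported in $B(1)$. This affects only constants. Give item $v$ the weight $\beta_v=1+|x_v|^2/8$. For a triplet $e$, an item $v\in e$ and a unit vector $\theta$, define
$$W=\sum_{v'\in e\setminus\{v\}}\beta_{v'}|\nabla_{v'}m_e|\in[1,27/8],\qquad G=\frac{\beta_v\,|\theta\cdot\nabla_vm_e|}{W+m_e},$$
where $\nabla_v$ is the gradient in $x_v$. The ratio $G$ measures how far the other two items must move to offset a move of $v$ in direction $\theta$.

**Lemma 5.** We have $G\le1$. For fixed $x_v$ and $\theta$, and all $s>0$ and $\varepsilon\in(0,1]$,
$$\mathbb P(G\ge1-\varepsilon,\ m_e\le s)\le Cs\,\varepsilon^{\gamma-1}.$$

**Proof.** Write $e=(i;j,k)$, and let $\omega_j,\omega_k$ be the unit vectors from $x_i$ toward $x_j,x_k$. Up to sign, the gradients at $j,k,i$ are $\omega_j$, $\omega_k$ and $\omega_j-\omega_k$. Put $\Gamma=W+m_e-\beta_v|\nabla_vm_e|$, and let $\phi$ be the angle between $\theta$ and the line spanned by $\nabla_vm_e$. Then
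$$G=\Big(1-\frac{\Gamma}{W+m_e}\Big)\cos\phi.$$
We show below that $\Gamma\ge0$. It follows that $G\le1$, and that $G\ge1-\varepsilon$ forces $\Gamma\le C\varepsilon$ and $\phi\le C\sqrt\varepsilon$.

Suppose first that $v=j$. The weight is $\frac14$-Lipschitz and $|x_j-x_k|\le2|\omega_j-\omega_k|+m_e$, so $\Gamma\ge|\omega_j-\omega_k|/2$. Thus $x_i$ lies in a double cone of angle $C\sqrt\varepsilon$ at $x_j$. Given $x_i$, the point $x_k$ lies in a cone of angle $C\varepsilon$ and a shell of thickness $2s$, both centered at $x_i$. The probability is at most $C\varepsilon^{(d-1)/2}\varepsilon^{d-1}s=Cs\varepsilon^{\gamma-1}$.

Suppose next that $v=i$. Put $\alpha=|\omega_j+\omega_k|$ and $L=|x_j-x_i|$. Expanding the weights about $x_i$ gives
$$\beta_j+\beta_k\ge2\beta_i-(L\alpha+m_e)/4+L^2/8.$$
Also $|\omega_j-\omega_k|=\sqrt{4-\alpha^2}\le2-\alpha^2/4$. Hence $\Gamma\ge(\alpha^2+(\alpha-L)^2)/8$. So $L\le C\sqrt\varepsilon$, and both $\omega_j$ and $\omega_k$ are within $C\sqrt\varepsilon$ of $\pm\theta$. The probability is at most $C\varepsilon^{d/2}\varepsilon^{d-1}s\le Cs\varepsilon^{\gamma-1}$. ∎

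**Proof of Theorem 3.** Let $\sigma=n^{-1.98}$, so that $R/\Delta=o(\sigma)$. Call a triplet *close* if its margin is at most $\sigma$.

Let $L_e$ be the smaller of the two distances compared by $e$. Conditioning on the anchor and the nearer point gives $\mathbb P(m_e\le\sigma^2/L_e)\le C\sigma^2\,\mathbb E|x_1-x_2|^{-1}\le C\sigma^2$. So with probability $1-O(n^{-0.96})$,
$$m_e>\sigma^2/L_e\quad\text{for all }e\in\mathcal T.\tag{2}$$

*The repair tree.* An item $v$ with *level* $a$ and *direction* $\theta$ is moved by $a\beta_v\theta/\Delta$. It *threatens* a triplet $e\ni v$ if
$$a':=Ga-\Delta m_e/8>0.$$

Fix a *root* triplet $e_0$ with $m_{e_0}\le R/\Delta$. Give each of its items $v$ level $R$ and the direction of $-\nabla_vm_{e_0}$. Start from the tree $\{e_0\}$ and repeat the following step while possible. Find a triplet $e\in E_p$ that has exactly one item in the tree and is threatened by that item. Add $e$, and give each of its two new items $v'$ level $a'$ and the direction of $\nabla_{v'}m_e$. All levels are at most $R$, so all tree triplets are close.

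A *defect* is a pair of tree items at distance less than $n^{-1/2}$, or a close triplet outside the tree with at least two items in the tree.

*A tree without defects reverses only its root.* Move the items of the final tree as prescribed. A triplet that is not close keeps its answer. Any other $e\in E_p\setminus\{e_0\}$ that meets the tree either belongs to it, or has exactly one moved item and is not threatened by it. In both cases the first-order change in $m_e$ is at least
$$\frac{-Ga(W+m_e)+W\max\{a',0\}}{\Delta}\ \ge\ -\Big(\frac R\Delta+\frac W8\Big)m_e\ \ge\ -\frac{m_e}2.$$
For the root, the first-order change is at most $-2R/\Delta\le-2m_{e_0}$.

For all vectors $z\ne0$ and $u$, we have $0\le|z+u|-|z|-u\cdot z/|z|\le|u|^2/(2|z|)$. By (2), the remainder for each triplet $e$ is therefore less than $m_e/8$. So $e_0$ is reversed and every other triplet of $E_p$ keeps its answer. A small perturbation removes any ties, and thus $e_0\in\mathrm{DIS}(E_p\setminus\{e_0\})$.

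It remains to show that the expected number of roots whose tree has a defect is $O(n^{0.81})$. Markov's inequality then completes the proof.

*Counting chains.* Condition on an item of level $a$, on its direction, and on the positions of a set of used items. Its *children* are the new items of the threatened triplets in $E_p$ whose other two items are unused, counted once for each such triplet. A child has level at least $(1-\varepsilon)a$ only if $G\ge1-\varepsilon$ and $m_e\le8\varepsilon a/\Delta$. By Lemma 5, the expected number of such children is at most $Ca\varepsilon^\gamma$.

Put $\Phi(a)=\exp(C_0a^{1/\gamma})$ and $\zeta=C_0a^{1/\gamma}/\gamma$. Then $\Phi((1-\varepsilon)a)\le\Phi(a)e^{-\zeta\varepsilon}$, so
$$\mathbb E\sum_{\text{children}}\Phi(a')\le\Phi(a)\int_0^\infty\zeta e^{-\zeta\varepsilon}\,Ca\varepsilon^\gamma\,d\varepsilon\le CC_0^{-\gamma}\,\Phi(a)\le\frac{\Phi(a)}2$$
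for a large constant $C_0$. Define $R$ by $\Phi(R)=n^{1/100}$.

A *chain* passes repeatedly from an item to one of its children, always through a triplet with two previously unused items. Since $\Phi\ge1$, the expected number of chains of $k$ steps from an item is at most $2^{-k}n^{1/100}$.

A *fork* consists of a root, a chain from one of its items, and a second chain from any item used so far. The ends of the two chains are *marked*. Any two items of a tree, possibly equal, are the marked items of a fork within that tree. The expected number of forks is at most
$$Cn^3\sigma\sum_{k\ge0}(2k+3)2^{-k}\,n^{2/100}\le Cn^{1.04}.$$

*Counting defects.* Consider the moment when a tree first has a defect. Let $e'$ be the triplet just added, with old item $v$ and new items $j,k$, named so that $k$ is not its anchor. If $e'$ is the root, let $v$ be any of its items. One of the following holds.

1. One of $j,k$ is within $n^{-1/2}$ of the other, or of an old item $w$.
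2. All tree items are at least $n^{-1/2}$ apart, and a close triplet $e\ne e'$ consists of $j$, $k$ and an old item $w$.
3. All tree items are at least $n^{-1/2}$ apart, and a close triplet consists of two tree items and one item outside the tree.

By (1), the expected number of occurrences of case 3 is at most $Cn^{1.04}\cdot n\sigma n^{1/2}=O(n^{0.56})$.

In cases 1 and 2, we claim that one of two things happens. Either $x_j$ lies in one of $O(1)$ slabs of width $O(n^{-1/2})$ determined by $x_v,x_w$, or $x_k$ lies in one of $O(1)$ such slabs determined by $x_v,x_w,x_j$. This is clear in case 1. Case 2 has three possibilities.

- If $k$ is the anchor of $e$, then $x_k$ is within $C\sigma n^{1/2}$ of the bisector of $x_j$ and $x_w$.
- If the anchor of $e$ is neither $k$ nor the anchor of $e'$, then $x_k$ lies in two thin shells whose centers are at least $n^{-1/2}$ apart. Subtracting their quadratic equations confines $x_k$ to a slab of width $C\sigma n^{1/2}$.
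- If the anchors coincide, then $e\ne e'$ forces the anchor to be $j$, and $w\ne v$. Then $x_j$ is within $C\sigma n^{1/2}$ of the bisector of $x_v$ and $x_w$.

Since $e'$ is close, $x_k$ also lies in a shell of thickness $2\sigma$ determined by $x_v,x_j$. A sphere of bounded radius meets a slab of width $s\le1$ in surface measure at most $C\sqrt s$. So given a fork with marked items $v,w$, each of the $O(n^2)$ choices of $e'$ produces case 1 or 2 with probability at most $C\sigma n^{-1/4}$.

The expected total is at most $Cn^{1.04}\cdot n^2\sigma n^{-1/4}=O(n^{0.81})$. When $e'$ is the root, the same calculation applies with the $n$ choices of $v=w$ in place of the forks. ∎

## 4. Bounding the Diameter of the Version Space

We now show that substantially larger moves are impossible. Let
$$R_+=(\log n)^\gamma(\log\log n)^7.$$
Call $p$ *admissible* if $p\in\{1,\frac12,\frac14,\dots\}$ and $\Delta\ge R_+\log n$.

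**Theorem 6.** With high probability, the following holds for all admissible $p$. There is a set $Z$ of at most $ne^{-(\log\log n)^2}$ items such that every $y\in\mathrm{VS}(E_p)$ has a similar copy in which all items outside $Z$ have error at most $R_+/\Delta$. If $\Delta\ge(\log n)^{\gamma+5}$, then in the same copy every item has error at most $(\log n)^{\gamma+4}/\Delta$.

The set $Z$ does not depend on $y$, which is what will let us count ambiguous triplets. The proof rests on two lemmas. The first reduces the number of items with large error, and the second supplies a starting point. Call item $i$ *inner* if $x_i\in B(1/4)$.

**Lemma 7 (Propagation).** There are constants $A,b_0,\ell_0$ with the following property. Let $\ell$ be an integer with $\ell_0\le\ell\le3\log n$, let $\log^2\ell\le\lambda\le\ell$, and let $p\in(0,1]$. With probability at least $1-2n^{-1/20}$, there is a set $Z$ of at most $e^{-\lambda}n$ items such that the following holds for all $y\in\mathrm{VS}(E_p)$ and all $r\in[\lambda^3\ell^\gamma/\Delta,\,1/\ell]$.

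If at most $\ell^{-b_0}n$ inner items have error greater than $r$, then at most $2^{-\ell}n$ items outside $Z$ have error greater than $Ar$.

We take $\ell_0$ to be an integer with $\ell_0\ge A\ge1$, so large that $e^{-\log^2\ell}+2^{-\ell}\le\ell^{-2b_0}$ for all $\ell\ge\ell_0$. Write $\ell_k=\ell_0^{2^k}$. When $\lambda=\log^2\ell$, the conclusion of Lemma 7 for $\ell_k$ supplies its hypothesis for $\ell_{k+1}$.

**Lemma 8.** With high probability, for all admissible $p$, every $y\in\mathrm{VS}(E_p)$ has a similar copy in which at most $\ell_0^{-b_0}n$ inner items have error greater than $(\log n)/\Delta$.

Lemma 8 is proved in Appendix A.

**Proof of Theorem 6.** Let $\ell_*=\lceil2\log n\rceil$ and $s(\ell)=\ell^\gamma\log^6\ell/\Delta$. We use Lemma 7 polylogarithmically many times, so with high probability all uses succeed.

Take the copy given by Lemma 8, and let $r_0=(\log n)/\Delta$. For each $k$ with $\ell_k\le\ell_*$, apply Lemma 7 with $\ell=\ell_k$ and $\lambda=\log^2\ell_k$. Inductively, at most $\ell_{k+1}^{-b_0}n$ items have error greater than
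$$r_{k+1}=A\max\{r_k,s(\ell_k)\}=\max\{A^{k+1}r_0,\ As(\ell_k)\}.$$
There are $O(\log\log\log n)$ steps, so all these radii are at most $As(\ell_*)=o(1/\log n)$.

At the end, at most $\ell_*^{-b_0}n$ items have error greater than $As(\ell_*)$. Apply Lemma 7 again with $\ell=\ell_*$, noting that $2^{-\ell_*}n<1$. The choice $\lambda=\log^2\ell_*$, $r=As(\ell_*)$ gives the first claim. The choice $\lambda=\ell_*$, $r=\ell_*^{\gamma+3}/\Delta$ makes the exceptional set empty and gives the second. ∎

### 4.1 Pins

To prove Lemma 7, we identify near-ties that hold a point in place. Let $\varepsilon=1/\ell$ and $t\le\varepsilon^2$, and let $\theta$ be a unit vector. The small constant $c_0>0$ below is fixed in Lemma 9. Throughout, $\ell\ge\ell_0$, and $\ell_0$ is chosen after all other constants.

A *coarse pin* for a point $q$ in direction $\theta$ is a pair $(a,b)\in B(1/8)^2$ with
$$0<|q-b|-|q-a|\le t,\qquad(b-a)\cdot\theta\ge c_0.$$
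Its *normal* is $b-a$, and the anchor of its comparison is $q$.

A *fine pin* for $q\in B(1/4)$ in direction $\theta$ is a pair $(z,w)$ with
$$\tfrac14\le|q-z|\le\tfrac12,\quad\Big|\tfrac{q-z}{|q-z|}-\theta\Big|\le\sqrt\varepsilon,\quad\tfrac\varepsilon{16}\le|w-q|\le\tfrac\varepsilon8,\quad0<|w-z|-|q-z|\le t.$$
Its normal is $q-z$, and the anchor of its comparison is $z$.

Two items whose positions form a pin for $x_i$ are its *partners*. The pin is *observed* if the corresponding triplet lies in $E_p$. Two pins of the same kind are *transversal* if the sine of the angle between their normals is at least $\varepsilon$.

**Lemma 9.** Fix $q$ in the support of $\mu$, a direction $\theta$, and a kind of pin defined at $q$. There are $66$ sets of such pins, called *classes*, such that pins from different classes are transversal. Each class has $\mu^2$-measure $\pi\ge ct$ if coarse, and $\pi\ge ct\varepsilon^{\gamma-1}$ if fine.

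Now condition on $x_i=q$, and take $n'\ge\sqrt n$ other items. If $1\le\lambda\le\log^2n$, $n'^2p\pi\ge C\lambda^2$ and $n'pt\le c\varepsilon$, then these items supply an observed pin of a given class with probability at least $1-e^{-4\lambda}$.

**Proof.** For fine pins, restrict the direction of $q-z$ to one of $66$ caps near $\theta$, with radii and mutual distances of order $\sqrt\varepsilon$. The choices of $z$ have measure at least $c\varepsilon^{(d-1)/2}$. Given $z$, the choices of $w$ have measure at least $c\varepsilon^{d-1}t$.

For coarse pins, take a sphere about $q$ that meets $B(1/8)$. Since $d\ge2$, the intersection contains distinct points $a,b_1,\dots,b_{66}$ with $(b_l-a)\cdot\theta>0$. A line meets a sphere at most twice, so no two vectors $b_l-a$ are parallel. Let class $l$ consist of the pins in a small neighborhood of $(a,b_l)$. The same neighborhoods work for all nearby $(q,\theta)$, so compactness gives uniform constants $c_0$ and $c$.

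For the last claim, form $\lceil10\lambda\rceil$ disjoint pairs of groups, each group having $g\ge cn'/\lambda$ items. Let $N$ count the observed pins of the class whose first and second partners come from the first and second group of a given pair. Then $\mathbb EN=g^2p\pi\ge1$. Every section of the class has measure at most $Ct/\varepsilon$, so
$$\mathbb EN^2\le\mathbb EN\,(1+\mathbb EN+Cgpt/\varepsilon)\le\mathbb EN\,(2+\mathbb EN).$$
Thus $\mathbb P(N>0)\ge1/3$. The pairs of groups are independent, and $(2/3)^{10\lambda}\le e^{-4\lambda}$. ∎

**Lemma 10.** There are constants $A_0,A_1\ge1$ for which the following holds. Suppose $y$ agrees with $x$ on the triplet of a pin for $x_i$ in direction $\theta$, and the direction of $u=y_i-x_i$ is within $\sqrt\varepsilon$ of $\theta$. Let $r\le\sqrt\varepsilon/A_0$.

(a) If the pin is coarse, $t\le r$, and both partners have error at most $r$, then $|u|\le A_0r$.

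(b) If the pin is fine, $t\le\varepsilon r$, and the partners at $w$ and $z$ have errors at most $r$ and $A_0r$ respectively, then $|u|\le(1+A_1\varepsilon)r$.

**Proof.** Write primes for the partners' positions in $y$.

(a) Agreement means that $(b'-a')\cdot\big(y_i-\frac{a'+b'}2\big)<0$. With $x_i$ in place of $y_i$, the left side is at least $-Cr$. Hence
$$Cr\ge(b'-a')\cdot u\ge(c_0-\sqrt\varepsilon-2r)|u|\ge c_0|u|/2.$$

(b) Let $\omega$ be the unit vector from $z'$ toward $x_i$. Then
$$|x_i-z'|+\omega\cdot u\le|y_i-z'|<|w'-z'|\le|w-z'|+r.$$
The function $\xi\mapsto|w-\xi|-|x_i-\xi|$ is at most $t$ at $z$, and has gradient $O(\varepsilon)$ within distance $1/8$ of $z$. So $\omega\cdot u\le r+t+C\varepsilon A_0r$. The angle between $\omega$ and $u$ is $O(\sqrt\varepsilon)$, so $\omega\cdot u\ge(1-C\varepsilon)|u|$. ∎

### 4.2 Proof of Lemma 7

Let $t=\lambda^3\ell^{\gamma-1}/\Delta$. We may assume that the range of $r$ is nonempty, so $t\le\varepsilon^2$. Let $\Theta$ be a $\sqrt\varepsilon$-net of the unit sphere with $|\Theta|\le C\ell^d$. Split the items evenly into two halves, and each half evenly into $66$ parts.

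A *bundle* for item $i$ consists of $66$ observed pins of one kind and direction, where the $l$-th pin is in class $l$ and has both partners in the $l$-th part of the opposite half. Call $i$ *equipped* if it has a coarse bundle for every $\theta\in\Theta$ and, when $i$ is inner, a fine bundle for every $\theta\in\Theta$.

For equipped $i$, select these bundles by a fixed rule, and let $N(i)$ be the set of all their partners. Then $|N(i)|\le C\ell^d$. For other items, put $N(i)=\emptyset$.

*Few items are unequipped.* Let $Z_0$ be the set of unequipped items. Lemma 9 and a union bound give $\mathbb E|Z_0|\le e^{-3\lambda}n$. We claim that $|Z_0|\le e^{-2\lambda}n$ with probability at least $1-n^{-1/20}$. If $e^\lambda\ge n^{1/20}$, this is Markov's inequality. Otherwise it follows from Chebyshev's inequality, because Lemma 2 with $s=t$ and $K=3$ gives $\operatorname{Var}|Z_0|\le n(\log n)^C$.

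*Small sets cover few items.* Say that a set $S$ *covers* an equipped item if at least $33$ pins in one of its bundles have a partner in $S$. We show that with probability at least $1-4/n$,
$$\text{every }S\text{ with }|S|\le2\ell^{-b_0}n\text{ covers at most }|S|/4\text{ items.}\tag{3}$$
We use a sample compression argument in the manner of Littlestone and Warmuth (1986).

Fix one half and condition on the positions in the other. The data of an item in the fixed half are its position and the times of the triplets it forms with two opposite items. These data are independent across the half.

For a set $I$ in the fixed half, let $N(I)=\bigcup_{i\in I}N(i)$. Say that $I$ *crowds* another item of that half if the item has two transversal observed pins with partners in the opposite half, each having a partner in $N(I)$.

For two fixed pairs of partners, the points at which they form transversal pins have volume at most $Ct^2/\varepsilon$. For coarse pins, these points lie in an intersection of two slabs. For fine pins, apply the coarea formula to $q\mapsto(|q-z_1|,|q-z_2|)$. Its Jacobian is the sine of the angle between the normals, and its fibers have bounded $(d-2)$-dimensional measure.

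Transversal pins are different triplets, so both are observed with probability $p^2$. Therefore, given the data of a set $I$ of size $k$, the other items are crowded independently, each with probability at most
$$C(nk\ell^d)^2p^2t^2/\varepsilon\le\ell^{b_1}(k/n)^2$$
for a constant $b_1$. Here we used $t\Delta\le\ell^{\gamma+2}$.

Set $b_0=3b_1+1$. For $1\le k\le\ell^{-b_0}n$, the probability that some $I$ of size $k$ crowds at least $3k$ items is at most
$$\binom nk\binom n{3k}\Big(\frac{\ell^{b_1}k^2}{n^2}\Big)^{3k}\le\Big(\frac{e^4\ell^{3b_1}k^2}{n^2}\Big)^k\le\Big(\frac kn\Big)^k.$$
These probabilities sum to at most $2/n$. Suppose that no such $I$ exists in either half.

Given $S$, go through the items it covers in one half, adding an item to $I$ whenever the current $I$ does not crowd it. In the covering bundle of an added item, at most one pin meets the current $N(I)$. So each addition puts at least $32$ new elements of $S$ into $N(I)$, and the final $I$ has size at most $|S|/32$. It crowds all remaining covered items of the half. Each half therefore has at most $4|I|\le|S|/8$ covered items, which proves (3).

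*The exceptional set.* Starting from $Z_0$, repeatedly add a new item covered by the current set, and let $Z$ be the result. By (3), a nonempty set of size $2|Z_0|$ cannot cover $|Z_0|$ items. So $|Z|\le2|Z_0|\le e^{-\lambda}n$. Every item outside $Z$ is equipped, and at least $33$ pins in each of its bundles avoid $Z$.

*Shrinking the set of large errors.* Fix $y$ and $r$ as in the lemma. For $0\le s\le\ell$, let $r_s=(1+A_1\varepsilon)^sr$ and $B_s=B(1/4-s\varepsilon/8)$. Let $W_s$ consist of the items outside $Z$ that either have error greater than $A_0r_s$, or lie in $B_s$ and have error greater than $r_s$. Since $t\le\varepsilon r$ and $r_s\le e^{A_1}\varepsilon$, Lemma 10 applies at every radius $r_s$.

Let $S$ be the set of inner items with error greater than $r$. By Lemma 10(a), $S$ covers every equipped item with error greater than $A_0r$. So (3) gives $|W_0|\le2\ell^{-b_0}n$.

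Now take $i\in W_{s+1}$, and choose $\theta\in\Theta$ nearest to the direction of $y_i-x_i$.

- If the error of $i$ exceeds $A_0r_{s+1}$, then by Lemma 10(a) every pin in its coarse bundle has a partner in $W_s\cup Z$.
- Otherwise $x_i\in B_{s+1}$ and its error exceeds $r_{s+1}$. The nearby partner of each fine pin lies in $B_s$. By Lemma 10(b), every pin in its fine bundle has a partner in $W_s\cup Z$.

In both cases $W_s$ covers $i$. By (3), $|W_{s+1}|\le|W_s|/4$. Thus $|W_\ell|\le2^{-\ell}n$, and the lemma holds with $A=A_0e^{A_1}$. ∎

## 5. The Query Complexity of CAL

In the present setting, the algorithm of Cohn, Atlas, and Ladner (1994) takes the following form.

> **Algorithm: CAL**
>
> Go through the triplets in order of increasing time. Query a triplet if and only if it lies in the disagreement region of the triplets queried so far.

CAL is exact, and its version space at time $p$ is $\mathrm{VS}(E_p)$. As in the analysis of Wiener, Hanneke, and El-Yaniv (2015), we count its queries over doubling intervals.

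**Lemma 11.** For each admissible $p\le1/2$, there is a random variable $X_p\ge0$ with $\mathbb EX_p\le CnR_+$ such that $|E_{2p}\cap\mathrm{DIS}(E_p)|\le X_p$ on the event of Theorem 6.

**Proof.** Let $s=C(\log n)^{\gamma+5}/\Delta$. By Theorem 6, a triplet in $\mathrm{DIS}(E_p)$ either has margin at most $4R_+/\Delta$, or meets $Z$ and has margin at most $s$. When $\Delta<(\log n)^{\gamma+5}$, the latter margin bound holds because the support is bounded.

Define $\deg_i$ from $E_{2p}$ and $s$. By Cauchy–Schwarz, we may take
$$X_p=\big|\{e\in E_{2p}:m_e\le4R_+/\Delta\}\big|+\Big(ne^{-(\log\log n)^2}\sum_i\deg_i^2\Big)^{1/2}.$$
The first term has mean at most $CnR_+$ by (1). The second has mean $o(n)$ by Lemma 2. ∎

**Theorem 12.** With high probability, the number $N$ of queries made by CAL satisfies
$$c\,n(\log n)^{\gamma+1}\le N\le n(\log n)^{\gamma+1}(\log\log n)^8.$$

**Proof.** For the smallest admissible $p$, we have $\mathbb E|E_p|\le2nR_+\log n$. Lemma 11 bounds the queries in each of the $O(\log n)$ later intervals $(p,2p]$. Markov's inequality gives the upper bound.

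For the lower bound, let $p\in[n^{-1/100},1]$ be a power of $1/2$. The set $E_p\setminus E_{p/2}$ has the same law as $E_{p/2}$. By Lemma 2, with probability at least $1-n^{-1/2}$ it contains at least $cnR$ triplets of margin at most $R/\Delta$. By Theorem 3, all but $n^{0.9}$ of these satisfy $e\in\mathrm{DIS}(E_p\setminus\{e\})$, and CAL queries each of those. Sum over the $\Omega(\log n)$ values of $p$. ∎

## 6. A Nearly Optimal Exact Algorithm

The extra logarithm in Theorem 12 comes from the number of doubling intervals. We remove it by first locating all items relative to a set of landmarks. The algorithm needs no knowledge of $\mu$.

> **Algorithm: Landmark CAL**
>
> In each stage, query a triplet only if the answers from all stages so far leave it undetermined.
>
> 1. Run CAL on the first $n_1=\lceil n/\log n\rceil$ items, the *landmarks*.
> 2. For each other item $i$, go through the triplets $(i;j,k)$ with $j,k$ landmarks, in order of time, up to time $p_1=(\log n)^{-\gamma-4}$.
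> 3. Draw fresh times and go through all triplets in order of time.

**Theorem 13.** Landmark CAL is exact, and with high probability it makes at most $n(\log n)^\gamma(\log\log n)^9$ queries. Consequently, with high probability,
$$c\,n(\log n)^{(3d-1)/2}\ \le\ \hat n\ \le\ n(\log n)^{(3d-1)/2}(\log\log n)^9.$$

**Proof.** Stage 3 makes the algorithm exact. By Theorem 12, with high probability Stage 1 costs $O(n(\log n)^\gamma(\log\log n)^8)$. Apply Theorem 6 to the landmarks with $p=1$. With high probability, every configuration consistent with Stage 1 has a similar copy in which all landmarks have error at most $r_1=1/(p_1n_1^2)$. We bound the remaining queries on this event.

*Stage 2.* Use coarse pins with $\varepsilon=1/\ell_0$, so that $\Theta$ has constant size. Fix $e=(i;j,k)$ with time $p\le p_1$. Let $T$ be the least $t\le\varepsilon^2$ for which $i$ has, in every direction of $\Theta$, a coarse pin with time less than $p$ and landmark partners other than $j,k$. If there is no such $t$, let $T$ be the diameter of the support.

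By Lemma 10(a), $e$ is queried only if $m_e\le C(r_1+T)$. By Lemma 9,
$$\mathbb P\big(T>C\lambda^2/(pn_1^2)\big)\le Ce^{-\lambda}\qquad\text{for }1\le\lambda\le\min\{\log^2n,\ cn_1\sqrt p\}.$$
Hence $\mathbb ET\le C/(pn_1^2)$. Since $(x_i,T)$ is independent of $(x_j,x_k)$, (1) bounds the probability that $m_e\le C(r_1+T)$ by $C\min\{1,1/(pn_1^2)\}$. Integrating over $p$ and summing over $e$ bounds the expected cost by $O(n\log n)$.

Now take $p=p_1$ and $\lambda=\log^2n$, and use a union bound over the items. With high probability, every configuration consistent with Stages 1 and 2 has a similar copy in which all errors are at most $r_2=(\log n)^{\gamma+11}/n^2$.

*Stage 3.* Let $p_2$ be the largest power of $1/2$ not exceeding $1/(n^2r_2)$. Up to time $p_2$, only triplets with margin at most $4r_2$ are queried, and their expected number is $O(n)$. There remain $O(\log\log n)$ doubling intervals. Earlier answers only shrink the disagreement region, so Lemma 11 applies to each interval. The resulting bound has mean $O(nR_+\log\log n)$.

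Markov's inequality now gives the query bound, and hence the upper bound on $\hat n$. The lower bound is Corollary 4. ∎

## Appendix A. Proof of Lemma 8

We use two published results.

- *Warren (1968).* If $N\ge M$, then $N$ real quadratic polynomials in $M$ variables realize at most $(8eN/M)^M$ patterns of nonzero signs.
- *Arias-Castro (2017, Theorem 1).* Let $Q$ be dense in an open ball of $\mathbb R^d$. Suppose $\varphi:Q\to\mathbb R^d$ satisfies $|\varphi(q)-\varphi(q')|\le|\varphi(q)-\varphi(q'')|$ whenever $|q-q'|<|q-q''|$. Then $\varphi$ is constant or the restriction of a similarity.

We first show that observed near-ties are spread evenly over the items. Let
$$h(z,a,b)=\frac{a-b}{|a-b|}\cdot\Big(z-\frac{a+b}2\Big)$$
be the signed distance from $z$ to the bisector of $a$ and $b$, and put $h_{ijk}=h(x_i,x_j,x_k)$. The margin of $(i;j,k)$ is at most $2|h_{ijk}|$.

Let $t=\sqrt{\log n}/\Delta$. Define the kernels $\chi=t^{-1}\mathbf 1_{(0,t]}$ and $\kappa_\eta(s)=\eta^{-1}(1-|s|/\eta)_+$, each with integral one. Put
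$$H_{ijk}=\kappa_\eta(h_{ijk})-\frac{\mathbf 1[(i;j,k)\in E_p]}p\,\chi(h_{ijk}),\qquad D_\eta=\frac1{n^3}\max_{I,J,K}\sum_{i\in I,\,j\in J,\,k\in K}H_{ijk},$$
where the sum is over distinct indices.

**Lemma 14.** Let $\delta(\eta)=\limsup_n\max_{p\text{ admissible}}\mathbb ED_\eta$. Then $\delta(\eta)\to0$ as $\eta\to0$.

The proof combines subsampling of a cut norm (cf. Alon, de la Vega, Kannan, and Karpinski, 2003) with an $L^2$ estimate for transversal slabs (cf. Córdoba, 1977).

**Proof.** Let $n_0=\lceil n(\log n)^{-1/8}\rceil$, so that $n_0=o(n)$ and $n_0^2pt\to\infty$. Take disjoint blocks $P_1,P_2,P_3$ of sizes $\lfloor n/2\rfloor,n_0,n_0$. Averaging over random blocks and using exchangeability gives
$$\mathbb ED_\eta\le\mathbb E\max_{J\subseteq P_2,\,K\subseteq P_3}\frac1{|P_1|}\sum_{i\in P_1}(Y_i)_+,\qquad Y_i=\frac1{n_0^2}\sum_{j\in J,\,k\in K}H_{ijk}.$$
Given the positions in $P_2\cup P_3$, the variables $(Y_i)_+$ are i.i.d. and lie in $[0,1/\eta]$. There are $4^{n_0}$ choices of $(J,K)$. By Hoeffding's inequality, replacing each average by its conditional mean costs $O(\eta^{-1}\sqrt{n_0/n})=o(1)$.

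Let $\psi$ be a continuous, compactly supported function that dominates the density of $\mu$. For $f=(j,k)\in P_2\times P_3$, put $g_f(z)=(\kappa_\eta-\chi)(h(z,x_j,x_k))$. For every $(J,K)$, the conditional second moment of $Y_i$ is at most
$$\frac C{n_0^2pt}+\frac1{n_0^4}\sum_{f,f'}\Big|\int g_fg_{f'}\psi\Big|,$$
where the first term accounts for the times. It suffices to bound the expectation of this expression.

The terms with $f=f'$ total $O(1/(n_0^2t))=o(1)$. If $f$ and $f'$ share one item, integrating over the two unshared points bounds the expected term by $C$. Such terms total $O(1/n_0)$.

For disjoint $f,f'$, let $\phi$ be the sine of the angle between the two bisectors, and fix $\phi_0>0$. If $\phi\ge\phi_0$, the image of $\psi\,dz$ under the two signed distances has a continuous density bounded by $C/\phi_0$. The kernel $\kappa_\eta-\chi$ has integral zero, $L^1$ norm at most $2$, and support shrinking to the origin. So the term tends to zero boundedly as $t,\eta\to0$.

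Finally, for fixed $z$, the unit normal of a random bisector and its signed distance from $z$ have a bounded joint density. This follows by using $a-b$ and $(a+b)/2$ as coordinates. So the event $\phi<\phi_0$ contributes at most $C\phi_0^{d-1}$ in expectation. Let $\phi_0\to0$. ∎

**Proof of Lemma 8.** Let $\rho(y)$ be the infimum of those $r$ for which some similar copy of $y$ has at most $\ell_0^{-b_0}n$ inner items with error greater than $r$. With high probability, the following statements hold for all admissible $p$.

1. The empirical measure of $x$ is within $o(1)$ of $\mu$, in a metric for weak convergence.
2. Every $y\in\mathrm{VS}(E_p)$ agrees with $x$ on all but $n^3/\log n$ triplets. Indeed, there are $e^{O(n\log n)}$ answer patterns by Warren's theorem, and one with more disagreements survives with probability at most $e^{-n\log^2n}$.
3. The conclusion of Lemma 7 holds for every $\ell_k\le3\log n$, with $\lambda=\log^2\ell_k$.
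4. $D_\eta\le\mathbb ED_\eta+1/\log n$ whenever $1/\eta$ is an integer at most $\log n$. This follows from Chebyshev's inequality and Lemma 2, applied to $nD_\eta$ with $s=2t$ and $K=C/\eta$.

Suppose that for infinitely many $n$, some outcome satisfying 1–4 has an admissible $p$ and a $y\in\mathrm{VS}(E_p)$ with $\rho(y)\ge(\log n)/\Delta$. We derive a contradiction, passing to subsequences freely.

*Step 1: $\rho(y)\to0$.* Let $q_1,q_2,\dots$ be distinct and dense in $B(1)$, with $q_1=0$ and $|q_2|=3/4$. For fixed $k$ and each $a\le k$, choose $i_a$ uniformly among the items within $1/k$ of $q_a$. Choose a further item $i$ uniformly. By 1 and 2, with probability tending to one these items are distinct and $y$ agrees with $x$ on all triplets among them.

Letting $k\to\infty$ slowly, we can therefore fix $i_1,\dots,i_k$ so that this agreement holds for all but $o(n)$ items $i$. Call those items *good*.

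Normalize $y$ so that $y_{i_1}=0$ and $|y_{i_2}|=1$. If $|q_a|<3/4$, then eventually $|y_{i_a}|\le1$. Any other $q_a$ is closer than the origin is to some $q_b$ near $0.6q_a$, so eventually $|y_{i_a}|\le2$. Along a subsequence, $y_{i_a}\to\varphi(q_a)$ for every $a$. The map $\varphi$ is nonconstant and satisfies the hypothesis of Arias-Castro's theorem. After applying a fixed similarity, we may assume that it is the identity.

The good inner items have bounded positions in $y$, and their largest error tends to zero. Otherwise, some of them have $x_i\to\xi$ and $y_i\to\xi'\ne\xi$. For small $s>0$, choose $q_a$ near $\xi-s(\xi'-\xi)$ and $q_b$ near $\xi+2s(\xi'-\xi)$. Then $x$ and $y$ eventually differ on $(i;i_a,i_b)$, which is impossible. Hence $\rho(y)\to0$.

*Step 2: a limiting displacement field.* Let $r=2\rho(y)$. Replace $y$ by a similar copy in which at most $\ell_0^{-b_0}n$ inner items have error greater than $r$. Put $U_i=(y_i-x_i)/r$.

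We have $r\to0$ and $r\Delta\to\infty$. So by 3, for each fixed $k\ge1$, eventually at most $\ell_k^{-b_0}n$ items have $|U_i|>A^k$. Along a subsequence, the empirical measures of the pairs $(x_i,U_i)$ therefore converge to a probability measure $\nu$ with first marginal $\mu$ and $\int|U|\,d\nu<\infty$.

For three pairs $(z,U),(a,U'),(b,U'')$, define
$$L=(z-b)\cdot(U-U'')-(z-a)\cdot(U-U').$$
Displacing the points by $rU,rU',rU''$ changes $|z-b|^2-|z-a|^2$ by $2rL+O(r^2)$ on bounded sets. Let $\Lambda_\eta$ be the measure with density $\kappa_\eta(h)$ relative to $\nu^3$. Limits in $\eta$ below are taken along $1,\frac12,\frac13,\dots$

Consider a product of three open sets whose closure is a compact subset of $\{L<0\}$. Since $t=o(r)$, for large $n$ the configuration $y$ reverses every triplet in this product with $0<h\le t$. So no such triplet is in $E_p$. By 4 and weak convergence, the product has $\Lambda_\eta$-measure at most $\delta(\eta)$.

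Thus the $\Lambda_\eta$-measure of every compact subset of $\{L<0\}$ tends to zero. The same holds for $\{L>0\}$, since exchanging the last two pairs preserves $\Lambda_\eta$ and negates $L$. By (1), each marginal of $\Lambda_\eta$ is at most $C\nu$, which controls large displacements uniformly in $\eta$. Therefore
$$\int|L|\,\kappa_\eta(h)\,d\nu^3\to0.\tag{4}$$

*Step 3: the field is an infinitesimal similarity.* Let $w(z)=\mathbb E_\nu[U\mid z]$. Let $L_w$ denote $L$ with displacements $w(z),w(a),w(b)$. By (4), Jensen's inequality and the lower bound on the density,
$$\int_{B(1)^3}|L_w|\,\kappa_\eta(h)\,dz\,da\,db\to0.$$
By translation invariance, the same holds on $B(1/2)^3$ for any smooth mollification $\tilde w$ of $w$ with radius less than $1/2$. By continuity, $L_{\tilde w}=0$ there whenever $|z-a|=|z-b|$. That is, $(a-z)\cdot(\tilde w(a)-\tilde w(z))$ depends only on $z$ and $|a-z|$.

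Letting $a\to z$ shows that $\theta\cdot D\tilde w(z)\theta$ has the same value $\alpha(z)$ for all unit vectors $\theta$. Taking $a,b=z\pm s\theta$ shows that $s\mapsto\theta\cdot\tilde w(z+s\theta)$ is affine. Its derivative is $\alpha(z+s\theta)$, so $\alpha$ is constant.

Hence $w_0(z)=\tilde w(z)-\tilde w(0)-\alpha z$ satisfies $(a-z)\cdot(w_0(a)-w_0(z))=0$. This gives $z\cdot w_0(a)=-a\cdot w_0(z)$, so $w_0$ is linear and skew-symmetric. Fields of the resulting form make up a finite-dimensional space, so we may remove the mollification. We obtain $w(z)=(\alpha I+\Omega)z+w_*$ almost everywhere on $B(1/2)$, with $\Omega$ skew-symmetric and $w_*$ constant.

Now apply Jensen's inequality in (4) to $U'$ and $U''$ only, and subtract $L_w$. With positions restricted to $B(1/2)$, this gives
$$\int\big|(a-b)\cdot(U-w(z))\big|\,\kappa_\eta(h)\,d\mu(a)\,d\mu(b)\,d\nu(z,U)\to0.$$
If $U\ne w(z)$, the integral over $a,b$ has a positive lower limit. By Fatou's lemma, $U=w(z)$ for $\nu$-almost every pair with $z\in B(1/2)$.

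*Step 4: a better alignment.* The map $S(\xi)=e^{-r(\alpha I+\Omega)}\xi-rw_*$ is a similarity, and
$$S(y_i)-x_i=r\big(U_i-(\alpha I+\Omega)x_i-w_*\big)+O\big(r^2(1+|U_i|)\big).$$
By Step 3 and weak convergence, this has norm at most $r/4$ for all but $o(n)$ inner items. So $\rho(y)\le r/4=\rho(y)/2$, a contradiction. ∎

## References

N. Alon, W. F. de la Vega, R. Kannan, and M. Karpinski. Random sampling and approximation of MAX-CSPs. *Journal of Computer and System Sciences*, 2003.

E. Arias-Castro. Some theory for ordinal embedding. *Bernoulli*, 2017. arXiv:1501.02861.

D. Cohn, L. Atlas, and R. Ladner. Improving generalization with active learning. *Machine Learning*, 1994.

A. Córdoba. The Kakeya maximal function and the spherical summation multipliers. *American Journal of Mathematics*, 1977.

R. El-Yaniv and Y. Wiener. On the foundations of noise-free selective classification. *Journal of Machine Learning Research*, 2010.

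J. S. Ellenberg and L. Jain. Convergence rates for ordinal embedding. arXiv:1904.12994, 2019.

S. A. Goldman and M. J. Kearns. On the complexity of teaching. *Journal of Computer and System Sciences*, 1995.

L. Jain, K. Jamieson, and R. Nowak. Finite sample prediction and recovery bounds for ordinal embedding. In *Advances in Neural Information Processing Systems*, 2016.

K. Jamieson and R. Nowak. Low-dimensional embedding using adaptively selected ordinal data. In *Allerton Conference on Communication, Control, and Computing*, 2011.

M. Kleindessner and U. von Luxburg. Uniqueness of ordinal embedding. In *Conference on Learning Theory*, 2014.

A. Kumar and S. Dasgupta. Learning smooth distance functions via queries. arXiv:2412.01290, 2024.

N. Littlestone and M. Warmuth. Relating data compression and learnability. Manuscript, 1986.

H. E. Warren. Lower bounds for approximation by nonlinear manifolds. *Transactions of the American Mathematical Society*, 1968.

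Y. Wiener, S. Hanneke, and R. El-Yaniv. A compression technique for analyzing disagreement-based active learning. *Journal of Machine Learning Research*, 2015.
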